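# Universal Rates for Greedy and Heat-Bath Algorithms That Change Few Coordinates at a Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Call a set $X\subseteq\mathbb R^n$ *$k$-exact* if, for every separable convex function, a point of $X$ that cannot be improved by changing $k$ coordinates is optimal. Ando, Fujishige and Naitoh proved that integral bisubmodular polyhedra are 2-exact. We study when this qualitative property forces a convergence rate depending only on $n$ and $k$.

On a 2-exact finite union of polytopes, for example a 2-exact finite set, minimizing over the best pair of coordinates removes at least a fraction $1/(n(n-1))$ of the optimality gap. This constant is best possible. For $k=3$ no such rate exists, even for polytopes in $\mathbb R^4$.

On polytopes, a rate is restored for every $k$ when minimization is replaced by sampling. A polytope of positive dimension is $k$-exact if and only if the $k$-coordinate heat-bath chain has spectral gap at least $c/(n^{11}\binom nk)$ for every separable convex potential, where $c>0$ is an absolute constant. The proof also shows that hit-and-run along the $m$ edge directions of any $d$-dimensional polytope has spectral gap at least $c/(md^{11})$, however badly the polytope is conditioned.

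## 1. Introduction

Federgruen and Groenevelt [8] characterized polymatroids by the validity of an incremental greedy algorithm. Ando, Fujishige and Naitoh [1] minimized a separable convex function over an integral bisubmodular polyhedron by changing at most two coordinates at a time, starting from any feasible point. They extended this [2] to the finite jump systems of Bouchet and Cunningham [6]. For these systems Shioura and Tanaka [22] gave polynomial algorithms, and Minamikawa [18] studied the length of the greedy path.

The polytopes on which two-coordinate moves suffice are the polybasic ones of Fujishige, Makino, Takabatake and Kashiwabara [10]. For systems of linear equations with bounds, geometric convergence of long augmentation steps follows from conformal decomposition [12].

If the chosen coordinates are resampled instead of optimized, we obtain the heat-bath chain, or Gibbs sampler. The general bounds for this chain and for hit-and-run depend polynomially on the ratio of circumradius to inradius [16, 17, 19], or on a condition number of the potential [3]. The Dikin walk [15] is affine invariant, but it needs an explicit list of constraints, and a bisubmodular polyhedron can have exponentially many facets. Bounds depending only on the dimension are known for special bodies, such as the simplex [23] and order polytopes [24].

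We ask whether the validity of a greedy algorithm, with no other assumption, implies that it is fast. The answer has three parts.

- For two coordinates it does, on every finite union of polytopes, and we find the exact rate (Theorems 5.1 and 5.2).
- For three coordinates it does not (Theorem 5.3).
- For any number of coordinates, validity on a polytope is equivalent to a spectral gap for the heat-bath chain that is independent of the polytope, the objective and the temperature (Theorem 6.1).

The last result is the main one. It comes from a variance inequality for arbitrary polytopes (Theorem 6.2), according to which a walk along edge directions needs no preconditioning. Throughout we count iterations, not bit operations. Section 6 concerns polytopes and not their lattice points, and the exponent 11 has not been optimized.

## 2. Definitions

Let $E=\{1,\dots,n\}$ with $n\ge2$, and let $1\le k\le n$. For $S\subseteq E$, let $\chi_S$ be its characteristic vector and $\mathbb R^S$ the space of vectors supported in $S$. A vector is *$k$-sparse* if it has at most $k$ nonzero components. A segment is $k$-sparse if its direction is. A *box* is a product of compact intervals, possibly degenerate.

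A function $w(x)=\sum_iw_i(x_i)$ is *separable convex* if each $w_i:\mathbb R\to\mathbb R$ is convex. A *region* is a nonempty finite union of polytopes. For a region $X$ and $x\in X$, put

$$\operatorname{gain}_S(x)=w(x)-\min\{w(y)\mid y\in X\cap(x+\mathbb R^S)\},\qquad \operatorname{gap}(x)=\operatorname{gain}_E(x).$$

We call $X$ *$k$-exact* if, for every separable convex $w$, we have $\operatorname{gap}(x)=0$ whenever $\operatorname{gain}_S(x)=0$ for all $S$ with $|S|=k$. Integral bisubmodular polyhedra and finite jump systems are 2-exact [1, 2].

The support function of a polytope $Q$ is $h_Q(p)=\max_{x\in Q}\langle p,x\rangle$. We identify an edge of $Q$ with the difference $e$ of its ends, and write $C_e$ for its normal cone. The gradient of $h_Q$ jumps by $e$ across $C_e$. Hence, in the sense of distributions,

$$\nabla^2h_Q=\sum_e\frac{ee^{\mathsf T}}{|e|}\,\sigma_e,\tag{2.1}$$

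where $\sigma_e$ is surface measure on $C_e$ and $|\cdot|$ is the Euclidean norm.

Let $\mathbb B$ be the Euclidean unit ball. We use the following two theorems.

**Theorem 2.1** (John [13]; see [4]). *Let $A=-A$ be a convex body in $\mathbb R^d$ whose largest inscribed or smallest circumscribed ellipsoid is $\mathbb B$. Then there are unit vectors $u_1,\dots,u_q\in\partial A$, with $q\le d^2$, and numbers $c_i>0$ such that*

$$\sum_ic_iu_iu_i^{\mathsf T}=I,\qquad\sum_ic_i=d.\tag{2.2}$$

*In the circumscribed case, $d^{-1/2}\mathbb B\subseteq A$.*

**Theorem 2.2** ([21, 9]). *Suppose that a probability measure has a positive log-concave density on an open convex set of diameter $D$. Then $\operatorname{Var}U\le(D/\pi)^2\,\mathbb E|\nabla U|^2$ for every Lipschitz function $U$.*

By exhausting the domain, Theorem 2.2 extends to bounded locally Lipschitz functions.

## 3. A Greedy Algorithm and a Heat-Bath Algorithm

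We consider the problem of minimizing a separable convex function $w$ over a region $X$. The first algorithm is a long-step form of the one in [1].

**A greedy algorithm**

*Input:* any $x\in X$.

*Step 1:* Find a set $S$ of size $k$ that maximizes $\operatorname{gain}_S(x)$. If this gain is zero, stop.

*Step 2:* Replace $x$ by a minimizer of $w$ over $X\cap(x+\mathbb R^S)$, and go to Step 1. (End)

For the second algorithm, $X$ is a polytope of positive dimension. A density on a polytope always refers to Lebesgue measure on its affine hull.

**A heat-bath algorithm**

*Input:* a random point $x\in X$ having a density, and a finite list of numbers $\beta>0$.

*Step 1:* Take the next $\beta$, or stop if there is none. Choose a set $S$ of size $k$ uniformly at random.

*Step 2:* Replace $x$ by a random point of $X\cap(x+\mathbb R^S)$ with density proportional to $e^{-\beta w}$, and go to Step 1. (End)

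Let $\mu$ have density proportional to $e^{-w}$ on $X$. Let $\Pi_S$ denote conditional expectation under $\mu$, given the coordinates outside $S$. For $\beta=1$ the transition operator is the average of the orthogonal projections $\Pi_S$. It is positive semidefinite, and its spectral gap is

$$\lambda_k(X,w)=\inf_F\ \binom nk^{-1}\sum_{|S|=k}\frac{\|F-\Pi_SF\|^2_{L^2(\mu)}}{\operatorname{Var}_\mu F},\tag{3.1}$$

where $F$ ranges over bounded Borel functions of positive variance.

## 4. Validity of the Greedy Algorithm

We first express exactness in terms of edges.

**Theorem 4.1.** *A region $X$ is $k$-exact if and only if, for every box $B$, all edges of $\operatorname{conv}(X\cap B)$ are $k$-sparse.*

*Proof.* Assume the edge condition, and let $x,y\in X$ satisfy $w(y)<w(x)$. Let $B$ be the smallest box containing $x$ and $y$. Replacing each $w_i$ by its chord between $x_i$ and $y_i$ gives an affine function $\ell$ with

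$$\ell(x)=w(x),\qquad\ell(y)=w(y),\qquad w\le\ell\ \text{ on }B.\tag{4.1}$$

The corner $x$ of $B$ is a vertex of $\operatorname{conv}(X\cap B)$ that does not minimize $\ell$. So some adjacent vertex $z$ satisfies $w(z)\le\ell(z)<w(x)$. Since $z\in X$ and $z-x$ is $k$-sparse, $X$ is $k$-exact.

Conversely, suppose that an edge $[a,b]$ of $\operatorname{conv}(X\cap B)$ is not $k$-sparse. Choose $c$ so that this edge is the set of minimizers of $\langle c,\cdot\rangle$ on that polytope. Consider the separable convex function

$$w_0(x)=\langle c,x-a\rangle+M\operatorname{dist}_{\ell_1}(x,B).\tag{4.2}$$

Cut the polytopes forming $X$ along the bounding hyperplanes of $B$. Then $w_0$ is affine on each piece. For large $M$ it is positive at all vertices of pieces that lie outside $B$. Thus $w_0\ge0$ on $X$, with equality exactly on $X\cap[a,b]$.

For $|S|=k$, intersect the pieces with $a+\mathbb R^S$. No vertex of the resulting polytopes, other than $a$, lies on $[a,b]$. Hence, for small $\varepsilon>0$, the function

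$$w(x)=w_0(x)-\varepsilon\langle b-a,x-a\rangle$$

is nonnegative at all these vertices, and therefore on every $X\cap(a+\mathbb R^S)$. Since $w(b)<0=w(a)$, the region is not $k$-exact. ∎

**Corollary 4.2** (cf. [10]). *A polytope is 2-exact if and only if all its edges are 2-sparse.*

*Proof.* Necessity follows from Theorem 4.1. For sufficiency, the direction space of each face is spanned by edges, hence by 2-sparse vectors. By Gaussian elimination, this property of a subspace survives intersection with a coordinate hyperplane. The direction space of an edge of $X\cap B$ arises from that of a face of $X$ by such intersections. ∎

## 5. Properties of the Greedy Algorithm

**Theorem 5.1.** *A region $X$ is 2-exact if and only if*

$$\operatorname{gap}(x)\le2\sum_{|S|=2}\operatorname{gain}_S(x)\tag{5.1}$$

*for every separable convex $w$ and every $x\in X$. In that case each iteration of the greedy algorithm with $k=2$ multiplies the gap by at most $1-\frac1{n(n-1)}$. The same holds in expectation if the pair is chosen uniformly at random.*

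*Proof.* We need only derive (5.1) from 2-exactness. Let $y$ be optimal, and take $B$ and $\ell$ as in (4.1). After a translation and reflections, we have $x=0$ and $Q=\operatorname{conv}(X\cap B)\subseteq\mathbb R^n_+$. Write $\ell(z)=w(0)-\langle c,z\rangle$ and $h=h_Q$. Each $Q\cap\mathbb R^S$ is a face of $Q$, so its vertices belong to $X$. Hence

$$\operatorname{gap}(0)\le h(c),\qquad\operatorname{gain}_S(0)\ge\max_{z\in Q\cap\mathbb R^S}\langle c,z\rangle.\tag{5.2}$$

We use a fact from [10]: on each closed orthant, $h(p)$ is submodular as a function of $(|p_1|,\dots,|p_n|)$. To see this, let $p\in C_e$ lie in the open orthant. Then $e$ has exactly two nonzero components, and $p_ie_i+p_je_j=0$. By (2.1), the mixed second derivatives in the variables $|p_i|$ are therefore nonpositive.

It follows that

$$h(b)-h(a)\le\sum_j\bigl(h(a+(b_j-a_j)\chi_j)-h(a)\bigr)\tag{5.3}$$

whenever $a$ and $b$ lie in one closed orthant and the differences $|b_j|-|a_j|$ are all nonnegative or all nonpositive.

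Let $c^-=\min(c,0)$, and put $c^i=c^-+c_i\chi_i$ for each $i$ with $c_i>0$. Since $h(c^-)=0$, inequality (5.3) gives

$$h(c)\le\sum_{i:\,c_i>0}h(c^i).\tag{5.4}$$

Next apply (5.3) with $b=c^i$ and $a=c_i\chi_i-M\chi_{E\setminus\{i\}}$, where $M$ is large. Use $h(a)\ge0$ and let $M\to\infty$. This yields

$$h(c^i)\le\sum_{j\ne i}\ \max_{z\in Q\cap\mathbb R^{\{i,j\}}}(c_iz_i+c_j^-z_j)\le\sum_{j\ne i}\operatorname{gain}_{\{i,j\}}(0).$$

Together with (5.2) and (5.4), this proves (5.1). ∎

**Theorem 5.2.** *For every $n\ge3$ and $M\ge2$ there are a 2-exact polytope, a point $x$ in it and a linear $w$ such that $\operatorname{gap}(x)=n(n-1)$ and $\operatorname{gain}_S(x)\le1+1/M$ for all pairs $S$.*

*Proof.* We use a skew bisubmodular function in the sense of [11]. For disjoint $S,T\subseteq E$, put $f(S,T)=|S|(n-1-|T|)$, with one exception: if $|S|=2$ and $|T|=n-2$, put $f(S,T)=1+1/M$.

Define $h(\chi_S-M\chi_T)=f(S,T)$. Extend $h$ linearly over each cone spanned by such vectors along a chain of pairs $(S,T)$. On each orthant, $h$ is a scaled Lovász extension of the submodular function $(n-1)|S|-|S||T|$, possibly lowered at the full set. Lowering that value preserves submodularity, so $h$ is convex on each orthant.

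Convexity across the hyperplane $p_i=0$ requires

$$M\bigl(f(S\cup\{i\},T)-f(S,T)\bigr)\ge f(S,T)-f(S,T\cup\{i\})$$

for every partition $(S,T)$ of $E\setminus\{i\}$. This reads $1\ge1$ if $|S|=1$, reads $2M\ge3-1/M$ if $|S|=2$, and reads $M|S|\ge|S|$ otherwise.

Thus $h$ is the support function of a polytope $X$. All walls between its cones of linearity have 2-sparse normals, so $X$ is 2-exact by Corollary 4.2. Since $h\ge0$, we have $0\in X$.

Take $x=0$ and $w(z)=-\sum_iz_i$. The gap is $h(\chi_E)=n(n-1)$. The gain of a pair $S$ is at most $h(\chi_S-M\chi_{E\setminus S})=1+1/M$. ∎

With three coordinates, no rule for choosing descent moves has a universal rate.

**Theorem 5.3.** *For every $N\ge1$ and $\delta>0$ there are a 3-exact polytope $X\subseteq\mathbb R^4$, a linear $w$ and a nonoptimal $x^0\in X$ with the following property. If $x^1,\dots,x^N\in X$, each $x^j-x^{j-1}$ is 3-sparse, and each $w(x^j)\le w(x^0)$, then*

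$$\operatorname{gap}(x^N)\ge(1-\delta)\operatorname{gap}(x^0).$$

*Proof.* The function $\Phi(z)=(z_1z_2z_3)^{1/12}$ is strictly concave on $\mathbb R^3_{>0}$. Let $D_3$ be the lattice of integer vectors with even sum. Its covering radius is 1, and its vectors of full support have squared length at least 6. Put $\Lambda=\{\exp(\tau m)\mid m\in D_3\}$, with the exponential taken componentwise.

**Claim.** If $\tau>0$ is small enough, then for every $p\in\mathbb R^3_{>0}$ any two maximizers of $\Phi-\langle p,\cdot\rangle$ over $\Lambda$ share a coordinate.

*Proof of Claim.* The equation $\nabla\Phi(z^*)=p$ has a unique solution $z^*$, which depends continuously on $p$. Write $z_i=z_i^*e^{s_i}$. The objective at $z$ falls short of its value at $z^*$ by $\Phi(z^*)\Psi(s)$, where

$$\Psi(s)=1+\tfrac1{12}\sum_i(e^{s_i}-1)-e^{(s_1+s_2+s_3)/12}=\tfrac1{24}\Bigl(|s|^2-\tfrac1{12}(s_1+s_2+s_3)^2\Bigr)+O(|s|^3).$$

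The function $\Psi$ does not depend on $p$. By strict concavity of $\Phi$, it is bounded away from zero outside each neighborhood of $0$. Its quadratic part lies between $\frac34|s|^2/24$ and $|s|^2/24$.

Some point of $\Lambda$ has $|s|\le\tau$. So maximizers exist for small $\tau$, and each satisfies $|s|^2\le(\frac43+o(1))\tau^2<\frac32\tau^2$. The indices $m,m'$ of two maximizers therefore satisfy $|m-m'|^2<6$, which proves the claim.

Fix such a $\tau$, and let $\varepsilon=e^{-2\tau r}$ for a large integer $r$. Choose $0<\alpha<\alpha'$ with $\nabla\Phi([\varepsilon,1]^3)\subseteq[\alpha,\alpha']^3$. Let $\Lambda_0\subseteq\Lambda$ consist of $(1,1,1)$, $(\varepsilon,\varepsilon,\varepsilon)$ and all maximizers for $p\in[\alpha,\alpha']^3$. This set is finite by the proof of the claim. Define

$$H=\operatorname{conv}\{(z,\Phi(z))\mid z\in\Lambda_0\}+\operatorname{cone}\{(0,-1),\,(\chi_i,\alpha),\,(-\chi_i,-\alpha')\mid i=1,2,3\},$$

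and let $X=H\cap([\varepsilon,1]^3\times[0,1])$.

Every proper face of $H$ is exposed by a vector $(-p,1)$ with $p\in[\alpha,\alpha']^3$. So every edge of $H$ is parallel to a generator of the cone or to the difference of two lifted maximizers. In either case it is 3-sparse. An edge of the intersection of $H$ with a box either lies in an edge of $H$ or has a constant coordinate. Hence $X$ is 3-exact by Theorem 4.1. Taking $p=\nabla\Phi(z)$ also shows that $t\le\Phi(z)$ for all $(z,t)\in X$.

Put $w(z,t)=(z_1+z_2+z_3)/6-t$ and $x^0=(\varepsilon,\varepsilon,\varepsilon,\varepsilon/2)\in X$. Then $w(x^0)=0$, while $(1,1,1,1)\in X$ has value $-1/2$.

Suppose that $(z,t),(z',t')\in X$ share a coordinate and that $w(z,t)\le0$. Then either $t'=t$, or $z_i'=z_i\le6t$ for some $i$. In both cases $t'\le(6t)^{1/12}$. So the last coordinate of $x^N$ tends to zero with $\varepsilon$, uniformly over all admissible sequences. Since $w\ge-t$, we obtain $w(x^N)\ge-\delta/2$ for small $\varepsilon$. ∎

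## 6. Properties of the Heat-Bath Algorithm

In this section we prove the following two theorems, in which $c>0$ is an absolute constant.

**Theorem 6.1.** *For a polytope $X\subseteq\mathbb R^n$ of positive dimension, the following are equivalent.*

1. *$X$ is $k$-exact.*
2. *$\lambda_k(X,w)\ge c\big/\bigl(n^{11}\binom nk\bigr)$ for every separable convex $w$.*
3. *The infimum of $\lambda_k(X,w)$ over all separable convex $w$ is positive.*

Let $\varphi$ be a piecewise linear convex function on a polytope $P$. An *edge of $\varphi$* is a nondegenerate segment that is the set of minimizers of $\varphi-\langle p,\cdot\rangle$ over $P$ for some $p$. These segments are the projections of the nonvertical edges of the epigraph of $\varphi$.

**Theorem 6.2.** *Let $P$ be any polytope of dimension $d\ge1$. Let $\mu$ have density proportional to $e^{-\varphi}$ on $P$, where $\varphi$ is piecewise linear and convex. Let $V_1,\dots,V_m$ be linear subspaces such that the direction of every edge of $\varphi$ lies in one of them. Then*

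$$\frac c{d^{11}}\operatorname{Var}_\mu F\le\sum_{j=1}^m\|F-F_j\|^2_{L^2(\mu)}\tag{6.1}$$

*for all bounded Borel functions $F,F_1,\dots,F_m$ such that $F_j$ is invariant under translation by $V_j$.*

For example, take $\varphi=0$ and let the $V_j$ be the $m$ edge directions of $P$. Consider the walk that chooses one of these directions uniformly and moves to a uniform point of the corresponding chord. By (6.1), it has spectral gap at least $c/(md^{11})$. For a bisubmodular polytope, $m\le n^2$.

The proof needs four lemmas. The first finds edge paths that are short in the polytope's own norm. The device of shifting a curve of objectives by an exponentially distributed vector comes from Dadush and Hähnle [7], who use it to count pivots.

For a full-dimensional polytope $Q$, let $\|\cdot\|_Q$ be the norm with unit ball $Q-Q$. Its dual norm is the width $W_Q(p)=h_Q(p)+h_Q(-p)$.

**Lemma 6.3.** *Let $Q\subseteq\mathbb R^N$ be a full-dimensional polytope, and let $\Gamma$ be a polygonal curve of $W_Q$-length $L$. There is a vector $\xi$ with $W_Q(\xi)\le3N$ and the following property. As $p$ traverses $\xi+\Gamma$, the vertex maximizing $\langle p,\cdot\rangle$ follows an edge path of $\|\cdot\|_Q$-length at most $3\sqrt NL$. It traverses an edge $e$ only when $p$ crosses $C_e$ transversally.*

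*Proof.* Write $h=h_Q$ and $W=W_Q$. By affine invariance, we may assume that $0\in Q$ and that $\mathbb B$ is the largest ellipsoid in $Q-Q$. Let $\xi$ have density $\psi\propto e^{-W}$, so that $\mathbb E\,W(\xi)=N$. Put

$$a_e(y)=|e|^{-1}\int\psi(p-y)\,d\sigma_e(p).$$

Almost everywhere, $|\partial_uh|\le W(u)$ and $|\partial_uW|\le W(u)$. So (2.1) and integration by parts give

$$\sum_ea_e(y)\langle u,e\rangle^2=\mathbb E\bigl[\partial_uW(\xi)\,\partial_uh(y+\xi)\bigr]\le W(u)^2\tag{6.2}$$

for all $y$ and $u$.

The contact vectors $u_i$ of Theorem 2.1 satisfy $W(u_i)=1$, and $\|e\|_Q^2\le|e|^2=\sum_ic_i\langle u_i,e\rangle^2$. Hence $\sum_ea_e(y)\|e\|_Q^2\le N$. By (6.2) and the Cauchy–Schwarz inequality,

$$\sum_ea_e(y)\,\|e\|_Q\,|\langle u,e\rangle|\le\sqrt N\,W(u).\tag{6.3}$$

Almost surely, $\xi+\Gamma$ avoids the normal cones of codimension at least two. It also meets the cones $C_e$ only transversally and away from its own corners and ends. The maximizer then follows an edge path.

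A shifted segment $\xi+[y,y+u]$ crosses $C_e$ with probability $\int_0^1a_e(y+tu)\,|\langle u,e\rangle|\,dt$. By (6.3), the expected length of the path is at most $\sqrt NL$. Markov's inequality shows that both required bounds hold with probability at least $1/3$. ∎

From now until the end of the proof of Theorem 6.2, we identify the affine hull of $P$ with $\mathbb R^d$ and assume $\min\varphi=0$. Put $K_t=\{x\in P\mid\varphi(x)\le t\}$.

**Lemma 6.4.** *Let $K=K_t$ with $t>0$. Let $A$ be the convex hull of the vectors $\pm e/\|e\|_K$, where $e$ ranges over the edges of $\varphi$. Then*

$$A\subseteq K-K\subseteq336(d+1)^{3/2}A.$$

*Proof.* The first inclusion is clear. For the second, scale $\varphi$ so that $t=1$, put $N=d+1$, and let

$$Q=\{(x,s)\mid x\in P,\ \varphi(x)\le s\le1\}.$$

This polytope projects onto $K$. Hence $W_Q(v,0)=W_K(v)$, and $\|x\|_K\le\|(x,s)\|_Q$ for all $x$ and $s$. Also $W_Q(0,1)=1$.

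Fix $v$ with $W_K(v)=1$. Apply Lemma 6.3 to the curve

$$(12Nv,0)\to(12Nv,-16N)\to(-12Nv,-16N)\to(-12Nv,0),$$

which has length $56N$. We obtain an edge path of length at most $168N^{3/2}$.

No edge of this path lies in the facet $s=1$. On the first and last segments of the curve this follows from transversality. On the middle segment, compare a maximizer $(x,s)$ with a point of $Q$ of height zero. This gives $16Ns\le12N+3N$, so $s<1$. Therefore every edge of the path is vertical or projects into an edge of $\varphi$.

At the first vertex of the path, $\langle v,x\rangle$ is within $3N/(12N)=1/4$ of its maximum over $K$. At the last vertex it is within $1/4$ of its minimum. So it changes by at least $1/2$ along the path, and some edge $e$ of $\varphi$ satisfies

$$|\langle v,e\rangle|\ge\|e\|_K\big/\bigl(336N^{3/2}\bigr).$$

Thus $h_A\ge W_K/(336N^{3/2})$, as required. ∎

The next lemma is a variant of the known bounds for coordinate hit-and-run in a rounded body [19]. We give a direct proof. Its use of a Hardy inequality follows Boas and Straube [5].

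**Lemma 6.5.** *Let $K$ be a convex body with $2\mathbb B\subseteq K\subseteq\rho\mathbb B$. Let unit vectors $u_1,\dots,u_q$, with $q\le d^2$, satisfy (2.2). Let $F$ and $G_i$ be bounded Borel functions on $\mathbb R^d$ such that $F-G_i$ is constant along lines parallel to $u_i$. Then, under the uniform distribution on $K$,*

$$\sqrt{\operatorname{Var}F}\le30d^2\rho\,\gamma,\qquad\text{where }\gamma=\max_i\|G_i\|_2.$$

*Proof.* Let $\eta(x)=1-\min\{r\ge0\mid x\in rK\}$. This function is $\frac12$-Lipschitz and vanishes on $\partial K$. It satisfies $\langle x,\nabla\eta\rangle=\eta-1$ almost everywhere.

For $y\in\mathbb B$, the map $T_y(x)=x+\eta(x)y$ sends $K$ injectively into $K$. Its Jacobian is $1+\langle\nabla\eta,y\rangle\ge\frac12$. Hence

$$\|G_i\circ T_y\|_2\le\sqrt2\,\gamma.\tag{6.4}$$

Let $Y$ have density $\kappa(y)\propto(1-|y|^2)^2$ on $\mathbb B$, and put $\bar F(x)=\mathbb E\,F(T_Y(x))$.

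*Comparison of $F$ and $\bar F$.* For $y\in\mathbb B$, the partial sums $y^j=\sum_{i\le j}c_i\langle u_i,y\rangle u_i$ lie in $\mathbb B$ and lead from $0$ to $y$. The points $T_{y^{j-1}}(x)$ and $T_{y^j}(x)$ differ by a multiple of $u_j$, so $F$ and $G_j$ have the same increment between them. Summing over $j$, using (6.4) and averaging over $y$, we obtain

$$\|F-\bar F\|_2\le2\sqrt2\,d^2\gamma.\tag{6.5}$$

*The gradient of $\bar F$.* Put $J(x,t)=\mathbb E\,F(x+tY)$ and $\zeta=\nabla\log\kappa(Y)$. For $t>0$ the function $J$ is continuously differentiable, and

$$t\,\langle u_i,\nabla_xJ\rangle=-\mathbb E\bigl[F(x+tY)\langle u_i,\zeta\rangle\bigr],$$

$$t\,\partial_tJ=-\sum_ic_i\,\mathbb E\bigl[F(x+tY)\bigl(1+\langle u_i,Y\rangle\langle u_i,\zeta\rangle\bigr)\bigr].$$

The kernels here are $\partial_{u_i}\kappa$ and $\partial_{u_i}(\langle u_i,y\rangle\kappa)$. Both integrate to zero along every line parallel to $u_i$. We may therefore replace $F$ by $G_i$ in the terms with index $i$.

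We have $\zeta=-4Y/(1-|Y|^2)$, and $|Y|^2$ has the distribution $\mathrm{Beta}(d/2,3)$. For every unit vector $u$ this gives

$$\mathbb E\langle u,\zeta\rangle^2=2(d+4),\qquad\mathbb E\bigl(1+\langle u,Y\rangle\langle u,\zeta\rangle\bigr)^2=5.$$

Put $g_i(x)=\bigl(\mathbb E\,G_i(T_Y(x))^2\bigr)^{1/2}$. Since $\bar F(x)=J(x,\eta(x))$, we have almost everywhere

$$\eta|\nabla\bar F|\le\Bigl(2(d+4)\sum_ic_ig_i^2\Bigr)^{1/2}+\frac{\sqrt5}2\sum_ic_ig_i.$$

Thus $\eta|\nabla\bar F|$ is bounded, and (6.4) yields

$$\|\eta\nabla\bar F\|_2\le7d\gamma.\tag{6.6}$$

*The variance of $\bar F$.* Subtract a constant from $\bar F$ to obtain $U$ with $\int_K\eta^2U=0$. Theorem 2.2, applied with the log-concave weight $\eta^2$, gives $\|\eta U\|_2\le\rho\|\eta\nabla U\|_2$.

The vector field $\eta U^2x$ is Lipschitz and vanishes on $\partial K$. Integrating its divergence gives

$$\int_KU^2=(d+1)\int_K\eta U^2+2\int_K\eta U\langle x,\nabla U\rangle.$$

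By the Cauchy–Schwarz inequality,

$$\|U\|_2\le(d+1)\|\eta U\|_2+2\rho\|\eta\nabla U\|_2\le(d+3)\rho\|\eta\nabla U\|_2.$$

The lemma now follows from (6.5), (6.6) and $\rho\ge2$. ∎

The last lemma passes from the level sets to $\mu$. It is essentially the slice sampling estimate of Natarovskii, Rudolf and Sprungk [20].

**Lemma 6.6.** *Let $(x,T)$ have density proportional to $e^{-t}$ on $\{(x,t)\mid x\in K_t\}$. Then*

$$\operatorname{Var}_\mu F\le(d+1)\,\mathbb E\operatorname{Var}(F(x)\mid T).$$

*Proof.* The point $x$ has law $\mu$. Given $x$, the variable $T-\varphi(x)$ is standard exponential. Given $T=t$, the point $x$ is uniform on $K_t$.

By the Brunn–Minkowski inequality, $v(t)=\operatorname{vol}(K_t)^{1/d}$ is concave on $[0,\infty)$. It is also continuous and nondecreasing. Let $\theta^d$ be uniform on $(0,1)$. Given $T=t$, the value $\varphi(x)$ is distributed as

$$s(t)=\min\{s\ge0\mid v(s)\ge\theta v(t)\}\le t.$$

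Let $t<t'$, and suppose that $s=s(t)<s'=s(t')$. The definition of $s(\cdot)$ and the concavity of $v$ give

$$0<v(s')-v(s)\le\theta\bigl(v(t')-v(t)\bigr),\qquad\frac{v(s')-v(s)}{s'-s}\ge\frac{v(t')-v(t)}{t'-t}.$$

So the nondecreasing function $s(\cdot)$ is $\theta$-Lipschitz.

Let $RF=\mathbb E[F(x)\mid T]$. Then $RR^*$ is the transition operator of the chain $T\to x\to T'$. By the above, it multiplies Lipschitz constants by at most $\mathbb E\,\theta=d/(d+1)$. For Lipschitz $g$ and every $r\ge1$ we therefore have

$$\operatorname{Var}\bigl((RR^*)^rg\bigr)\le\Bigl(\frac d{d+1}\Bigr)^{2r}\operatorname{Lip}(g)^2\operatorname{Var}T.$$

Lipschitz functions are dense in $L^2$. By the spectral theorem, $RR^*$ has norm at most $d/(d+1)$ on functions of mean zero. Hence $\operatorname{Var}(RF)\le\frac d{d+1}\operatorname{Var}_\mu F$, and the law of total variance completes the proof. ∎

*Proof of Theorem 6.2.* Fix $t>0$, and take $K=K_t$ and $A$ as in Lemma 6.4. Choose coordinates in which the centroid of $K$ is $0$ and the smallest ellipsoid containing $A$ is $\mathbb B$. The standard inclusion $-K\subseteq dK$ gives $K-K\subseteq(d+1)K$. By Theorem 2.1 and Lemma 6.4,

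$$\frac1{(d+1)\sqrt d}\,\mathbb B\subseteq K\subseteq336(d+1)^{3/2}\,\mathbb B.$$

After scaling, Lemma 6.5 applies with $\rho=O(d^3)$.

The contact vectors $u_i$ are extreme points of $A$, so they are directions of edges of $\varphi$. Choose $j(i)$ with $u_i\in V_{j(i)}$, and put $G_i=F-F_{j(i)}$. Lemma 6.5 gives

$$\operatorname{Var}(F\mid T=t)\le O(d^{10})\sum_j\mathbb E\bigl[(F-F_j)^2\mid T=t\bigr].$$

Averaging over $t$ and applying Lemma 6.6, we obtain (6.1). ∎

*Proof of Theorem 6.1.* Assume (1), and first let $w$ be piecewise linear. Any edge of $w|_X$ has a nondegenerate part in some box $B$ on which $w$ is affine. That part is an edge of $X\cap B$, so it is $k$-sparse by Theorem 4.1. Hence (6.1) holds for the subspaces $\mathbb R^S$ with $|S|=k$.

A general separable convex $w$ is a uniform limit on $X$ of piecewise linear ones. For fixed $F$ and $F_S$, inequality (6.1) passes to the limit. Taking $F_S=\Pi_SF$ gives (2).

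Clearly (2) implies (3).

Finally, suppose that (1) fails. The function $w_0$ of (4.2) is nonnegative on $X$ and vanishes exactly on a segment $[a,b]$ that is not $k$-sparse. Let $\mu_\beta\propto e^{-\beta w_0}$, and let $(x,x')$ be two consecutive states of the stationary chain. Pass to a sequence $\beta\to\infty$ along which their joint law converges weakly.

In the limit, both points lie in $[a,b]$ and differ in at most $k$ coordinates, so they coincide. For $F=\langle b-a,\cdot\rangle$, the averaged numerator in (3.1) equals $\frac12\mathbb E(F(x)-F(x'))^2$, which therefore tends to zero.

On the other hand, convexity gives $\mu_\beta((Z+a)/2)\ge2^{-n}\mu_\beta(Z)$ for every Borel set $Z\subseteq X$, and likewise with $b$ in place of $a$. So the limit law of $x$ is not a point mass, and $\operatorname{Var}_{\mu_\beta}F$ has a positive limit. Thus $\lambda_k(X,\beta w_0)\to0$ along the sequence, and (3) fails. ∎

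Since the bound in Theorem 6.1 holds at every temperature, the annealing scheme of Kalai and Vempala [14] turns it into a minimization algorithm.

**Corollary 6.7.** *Let $X$ be a $k$-exact polytope of positive dimension. Let $w$ be separable convex with $\max_Xw-\min_Xw\le\Delta$, where $\Delta>0$, and let $0<\varepsilon<1$. Suppose that the initial point has density at most $M$ relative to the uniform distribution on $X$. Then the heat-bath algorithm, with the schedule given below, reaches $\mathbb E\operatorname{gap}(x)\le\varepsilon\Delta$ within*

$$O\Bigl(n^{11}\tbinom nk\bigl(\log M+n\log^2(2n/\varepsilon)\bigr)\Bigr)$$

*iterations.*

*Proof.* Let $\lambda=c/(n^{11}\binom nk)$ and $N=\lceil3n\ln(2n/\varepsilon)\rceil$. For $i=0,\dots,N$, use the value $\beta_i=\Delta^{-1}(1+\frac1{2n})^i$ for $\lceil\lambda^{-1}\ln((N+1)/\varepsilon)\rceil$ iterations. Use $\beta_0$ for $\lceil\lambda^{-1}(1+\ln M)\rceil$ additional iterations.

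Assume $\min_Xw=0$, and put $Z(\beta)=\int_Xe^{-\beta w}$ and $\mu_\beta=e^{-\beta w}/Z(\beta)$. The function $Z$ is nonincreasing. Contracting $X$ toward a minimizer of $w$ shows that $\beta^nZ(\beta)$ is nondecreasing. It follows that $\mathbb E_{\mu_\beta}w=-(\ln Z)'(\beta)\le n/\beta$, and that

$$\Bigl\|\frac{d\mu_{\beta_i}}{d\mu_{\beta_{i+1}}}\Bigr\|^2_{L^2(\mu_{\beta_{i+1}})}=\frac{Z(2\beta_i-\beta_{i+1})\,Z(\beta_{i+1})}{Z(\beta_i)^2}\le\Bigl(1-\frac1{2n}\Bigr)^{-n}\le2.$$

The initial density relative to $\mu_{\beta_0}$ is at most $eM$.

By Theorem 6.1, each iteration multiplies the $L^2$ distance to its stationary law by at most $1-\lambda$. Markov kernels do not increase total variation distance. So each of the $N+1$ phases adds at most $\varepsilon/(2(N+1))$ to the total variation error.

The final law is therefore within $\varepsilon/2$ of $\mu_{\beta_N}$. Since $\beta_N\ge2n/(\varepsilon\Delta)$, the expected gap is at most $n/\beta_N+\varepsilon\Delta/2\le\varepsilon\Delta$. ∎
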